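# Waiting for Results in a Two-Armed Bandit Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a continuous-time exponential bandit whose results arrive after a fixed lag, for priors at which exploration is worthwhile. If capacity limits the amount of resource awaiting results, every optimal plan launches batches exactly one lag apart and solves the discrete-time problem of Hu and Zou (2024). If capacity limits the rate of work instead, the agent never stops without a breakthrough, never pauses for a full lag, and eventually uses only full effort or none. For short lags we determine the timing. The agent works full time until her belief is near the cutoff, and then alternates between working and waiting. Away from the two ends of this phase, and as the lag tends to zero, the squared lengths of a work spell and of the next pause add up to the squared lag. The gain over the best stopping rule is of the order of the lag to the power 3/2.

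**Keywords:** two-armed bandit; delayed results; exponential distribution; bang-bang strategies.

## 1 Introduction

This paper studies an agent who divides a resource between a safe arm and a risky arm, and who must wait to learn whether her trials have succeeded. Cultures must grow, samples must be assayed, and patients must be followed up. While results are pending she can continue to work, at the risk of paying for a breakthrough she has already made. She can also pause, at the cost of postponing one she has not.

The two benchmark models of this "breakthrough or nothing" problem give opposite advice. In continuous time with immediate results, a single agent works full time and quits at a cutoff belief (Keller, Rady, and Cripps 2005). In discrete time with a divisible resource, Hu and Zou (2024) show that her allocations taper off through interior values and never stop. A period in their model plays two roles, however. It is the time between decisions, and it is the time a result takes to arrive. We ask what happens when the agent may act at any instant and only the second role is kept.

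The answer depends on what is scarce. Suppose first that each trial occupies capacity until its result arrives. Then the periods reappear by choice: the optimal plans are exactly those of Hu and Zou (Proposition 1). Suppose instead that the rate of work is bounded, as in Keller, Rady, and Cripps. Then the never-stop conclusion survives for every positive lag, but interior allocations eventually disappear. The agent tapers off by switching on and off infinitely often (Proposition 2).

Our main result gives the rhythm of this switching for short lags $\Delta$ (Proposition 3). The pauses take place when the belief is within order $\sqrt\Delta$ of the cutoff. Away from the two ends of that range, every optimal plan satisfies, asymptotically,

$$(\text{work spell})^2+(\text{pause})^2=(\text{lag})^2 .$$

The two lengths are $\Delta\sin\theta$ and $\Delta\cos\theta$, where the angle $\theta$ is an explicit function of the belief.

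The method is to split the agent's loss into a cost of delay and a cost of crowding, the latter counting pairs of trials launched less than one lag apart. On short time scales only crowding matters. Antoniuk and Reiher (2024) found the minimum crowding of a set of given density. They observed that evenly spaced intervals attain it, and their example has the proportions displayed above. To describe every optimal plan we need more than the minimum value. Lemma 4 shows that these are the only nondegenerate patterns on the line that no bounded rearrangement improves, even when fractional effort is allowed. Its proof uses a sorting procedure in the spirit of the shifting argument of Antoniuk, Dudek, and Ruciński (2023).

Bandits with delayed responses have been studied in discrete time by Eick (1988) and Caro and Yoo (2010), among others. The closest economic work is Gordon, Marlats, and Ménager (2021). Their team members see their own successes at once and their partners' successes with a delay, and equilibrium effort alternates between its maximum and zero. In Bonatti and Hörner (2011), free riding makes effort dwindle without ever ceasing. Both results come from interaction between players. Here cycles and perpetual exploration are the optimal choice of a single agent.

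## 2 The Model

Time is continuous and the discount rate is $r>0$. Each unit of resource committed to the risky arm costs $\ell>0$ in forgone safe returns. The risky arm is good with prior probability $\pi_0$. A bad arm yields nothing. A good arm yields a breakthrough when the cumulative allocation passes a threshold that is exponentially distributed with rate $\lambda>0$. The agent learns of the breakthrough $\Delta>0$ units of time later. She then gains a present value $R>0$ over the safe arm, and the problem ends. Write $\delta=e^{-r\Delta}$.

The probability that the first $x$ units fail, its density of decline, and the posterior given failure are

$$S(x)=1-\pi_0+\pi_0e^{-\lambda x},\qquad f(x)=-S'(x),\qquad \pi(x)=\pi_0e^{-\lambda x}/S(x).$$

A *plan* specifies the cumulative allocation $A(t)$ in the absence of good news. It is nondecreasing, right-continuous, and zero for $t<0$. Unit $x$ is launched at $T(x)=\inf\{t:A(t)\ge x\}$, provided that the units whose results are known by then have failed. The expected premium over the safe arm is therefore

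$$\Pi(A)=\int_0^{A(\infty)}e^{-rT(x)}\Big[\delta Rf(x)-\ell S\big(A(T(x)-\Delta)\big)\Big]dx. \tag{1}$$

We consider two capacity constraints. The *stock constraint* requires $A(t)-A(t-\Delta)\le1$ for all $t$. The *flow constraint* requires $A(t)=\int_0^ta(s)\,ds$ with $a(s)\in[0,1]$; we set $a=0$ at negative dates. The following assumption is maintained throughout.

**Assumption 1** $\pi_{\min}<\pi_0<1$, *where* $\pi_{\min}=\ell/(\delta\lambda R)$.

Define $x^*>0$ by $\pi(x^*)=\pi_{\min}$. Then $\delta Rf(x)>\ell S(x)$ if and only if $x<x^*$.

## 3 The Bandit Problem with a Stock Constraint

Call a plan *periodic* if it allocates only at dates $0,\Delta,2\Delta,\dots$. On periodic plans, (1) is the objective of Hu and Zou (2024) net of the safe value $L$, with $R=G-L$ in their notation. The stock constraint is their requirement that each allocation lie in $[0,1]$. This discrete-time problem has a solution by compactness.

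**Proposition 1** *Under the stock constraint, a plan is optimal if and only if it is periodic and solves the discrete-time problem.*

**Proof.** We round to a randomly shifted grid, a familiar device in approximation algorithms. Given a feasible $A$, draw $\tau\in[0,\Delta)$ with density $re^{-r\tau}/(1-\delta)$. Let $A^\tau$ be the periodic plan with $A^\tau(n\Delta)=A(\tau+n\Delta)$ for $n\ge0$. It is feasible.

Suppose $T(x)=j\Delta+s$ with $0\le s<\Delta$. Then $A^\tau$ launches unit $x$ at $n\Delta$, where $n=j$ if $\tau\ge s$ and $n=j+1$ otherwise. Hence

$$\mathbb E\,\delta^n=\delta^j\big[\delta+(1-\delta)\Pr(\tau\ge s)\big]=e^{-rT(x)}.$$

At that launch, the results of $A(\tau+(n-1)\Delta)$ units are known. The date $\tau+(n-1)\Delta$ has a positive density on $[T(x)-\Delta,T(x))$. Since $S$ is strictly decreasing, (1) gives $\mathbb E\,\Pi(A^\tau)\ge\Pi(A)$. Equality requires that $A$ be constant on $[T(x)-\Delta,T(x))$ for almost every $x$.

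Thus the best periodic plans are optimal. Moreover, any optimal $A$ consists of jumps at least $\Delta$ apart, and almost every $A^\tau$ is then optimal too.

Next we recall why an optimal periodic plan has no empty period (Hu and Zou 2024, Proposition 2). At the first empty period, let $x$ be the cumulative allocation. The continuation premium equals $\delta$ times itself, so it is zero and stopping is optimal. This requires $x\ge x^*$. The preceding batch began at some $x'<x$, and its last units earn $\delta Rf(x)-\ell S(x')<0$. Dropping them is an improvement, a contradiction.

It follows that, for almost every $\tau$, an optimal $A$ has a jump in each interval $(\tau+(n-1)\Delta,\tau+n\Delta]$, $n\ge0$. Letting $\tau\downarrow0$ and using induction on $n$, the jumps occur exactly at $0,\Delta,2\Delta,\dots$. ■

Rounding leaves each trial's expected discount factor unchanged and can only improve the information available at its launch. The discrete-time model is thus an exact description of a laboratory with limited bench space.

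## 4 The Bandit Problem with a Flow Constraint

From now on the flow constraint applies. Let $y(t)=x^*-A(t)$ be the work remaining before the cutoff, and define

$$k=\frac{1-\pi_{\min}}{\pi_{\min}},\qquad h(y)=\frac k\lambda\big(e^{\lambda y}-1\big),\qquad H(y)=\int_0^yh\ \ge 0,$$

$$v(t)=e^{\lambda y(t)}a(t),\qquad P(t)=\int_{t-\Delta}^tv(s)\,ds,\qquad Q(t)=h(y(t))-P(t).$$

Here $P$ is a weighted measure of the pending trials. Let $U(t)=\int_t^\infty e^{-r(s-t)}Q(s)a(s)\,ds$ and $W=U(0)$.

**Lemma 1 (Transformation)** *For every plan, $\Pi=\ell f(x^*)W$ and $U(t)=H(y(t))-\Lambda(t)$, where*

$$\Lambda(t)=\int_t^\infty e^{-r(s-t)}\big[rH(y(s))+a(s)P(s)\big]ds. \tag{2}$$

**Proof.** With $y=x^*-x$, we have $f(x)=f(x^*)e^{\lambda y}$ and $S(x)=f(x^*)(k+e^{\lambda y})/\lambda$. Also $\delta R/\ell=(k+1)/\lambda$. So the bracket in (1), divided by $\ell f(x^*)$, equals

$$\frac{(k+1)e^{\lambda y(t)}-k-e^{\lambda y(t-\Delta)}}{\lambda}=Q(t). \tag{3}$$

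Integrating $e^{-rs}h(y(s))a(s)$ by parts gives (2). ■

The first term in (2) is the cost of delay and the second is the cost of crowding. By (3), the derivative of $W$ in a direction $\xi$ is $\int e^{-rt}\phi(t)\xi(t)\,dt$, where

$$\phi(t)=Q(t)-(k+1)\int_t^\infty e^{-r(s-t)}v(s)\,ds+\int_{t+\Delta}^\infty e^{-r(s-t)}e^{\lambda y(s-\Delta)}a(s)\,ds. \tag{4}$$

**Lemma 2** *An optimal plan exists. For any optimal plan, almost everywhere, $a=1$ where $\phi>0$, $a=0$ where $\phi<0$, and*

$$\phi'(t)-r\phi(t)=e^{\lambda y(t-\Delta)}a(t-\Delta)-\delta e^{\lambda y(t)}a(t+\Delta)-rQ(t). \tag{5}$$

*Moreover, writing $\phi^+=\max\{\phi,0\}$, for all $t\ge0$,*

$$\phi^+(t)+\int_t^{t+\Delta}e^{-r(s-t)}v(s-\Delta)a(s)\,ds=rU(t). \tag{6}$$

**Proof.** The set of controls is weak\* compact. Weak\* convergence of $a$ gives locally uniform convergence of $Q$, which is uniformly bounded. So $W$ is continuous and attains its maximum.

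The sign rule is the first-order condition. Differentiating (4), with $Q'=v(t-\Delta)-(k+1)v(t)$, gives (5).

Put $\chi(t)=e^{-rt}v(t-\Delta)a(t)$. By the sign rule and (5), almost everywhere,

$$(e^{-rt}\phi^+)'=a\,(e^{-rt}\phi)'=\chi(t)-\chi(t+\Delta)-re^{-rt}Qa.$$

Integration from $t$ to infinity gives (6). ■

**Proposition 2** *Under the flow constraint, for every $\Delta>0$, every optimal plan has the following properties.*

*(i) $y(t)>0$ for all $t$, and $y(t)\to0$. Thus exploration never stops without good news, and the posterior converges to $\pi_{\min}$.*

*(ii) Every interval $[t,t+\Delta]$, $t\ge0$, contains a positive amount of work.*

*(iii) After some date, $a\in\{0,1\}$ almost everywhere. Both values occur on sets of positive measure beyond every date.*

**Proof.** (i) Suppose $y$ first reaches zero at $t_0$. Then $P(t_0)>0$, so $Q<0$ near $t_0$, and $Q\le0$ afterwards. Stopping slightly before $t_0$ is strictly better. Hence $y>0$, and total work is finite. If $y(\infty)>0$, then (4) gives $\phi(t)\to h(y(\infty))>0$. This forces $a=1$ eventually, which is impossible.

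(ii) If $a=0$ on $[t,t+\Delta]$, then $\phi(t)\le0$ and (6) gives $U(t)=0$. Stopping at $t$ would then be optimal too, contrary to (i).

(iii) Let $E=\{t:0<a(t)<1\}$. Almost everywhere on $E$ we have $\phi=\phi'=0$. We first show that the set of $t$ with both $t$ and $t+\Delta$ in $E$ is null.

If not, there is $\varepsilon>0$ such that $a(t),a(t+\Delta)\in[\varepsilon,1-\varepsilon]$ on a bounded set of positive measure. Choose a subset $F$ of measure $m>0$ inside an interval of small length $d<\Delta$. Put $\sigma(t)=2\pi|F\cap[0,t]|/m$, and perturb $a$ by

$$\xi(t)=\varepsilon\cos\sigma(t),\qquad \xi(t+\Delta)=\varepsilon\sin\sigma(t)\qquad(t\in F),$$

with $\xi=0$ elsewhere. The primitive $\Xi$ of $\xi$ is $O(m)$ and vanishes outside two intervals of length $d$. The first-order effect on $W$ is zero, so by (3) the change in $W$ is

$$\int e^{-rt}\xi(t)\Big[e^{\lambda y(t-\Delta)}\Xi(t-\Delta)-(k+1)e^{\lambda y(t)}\Xi(t)\Big]dt+O(dm^2).$$

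Replacing the exponential weights by constants on each interval adds an error $O(dm^2)$. On each interval $\int\xi\,\Xi=0$, whereas $\int\xi(t)\Xi(t-\Delta)\,dt=\varepsilon^2m^2/(4\pi)$. The change is therefore positive for small $d$, a contradiction.

Consequently $a(t\pm\Delta)\in\{0,1\}$ for almost every $t\in E$, and the right side of (5) vanishes there. Since $y,Q\to0$ and $\delta<1$, for large $t$ this requires $a(t\pm\Delta)=0$ and $Q(t)=0$. But $Q'=0$ almost everywhere on $\{Q=0\}$, while at these dates $Q'=-(k+1)v(t)<0$. So $E$ is null beyond some date. The last claim follows from (ii) and the finiteness of total work. ■

The two constraints produce different behavior. Under the stock constraint the agent always waits for all pending results before starting again. Under the flow constraint she never does.

## 5 Simplifying the Problem

To find the timing of the switches, we first study crowding alone, with the lag as the unit of time.

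A *pattern* is a measurable function $c:\mathbb R\to[0,1]$. We call $c$ the intensity of work and $1-c$ the intensity of rest, and we ignore null sets. Its *crowding* is formally $\iint_{0<s-s'<1}c(s)c(s')$. A *rearrangement* is a compactly supported $\xi$ with $\int\xi=0$ such that $c+\xi$ is a pattern. It changes crowding by

$$D_c(\xi)=\int V\xi+\iint_{0<s-s'<1}\xi(s)\xi(s'),\qquad V(s)=\int_{s-1}^{s+1}c. \tag{7}$$

Call $c$ *efficient* if $D_c(\xi)\ge0$ for every rearrangement. We use four elementary facts.

(a) $D_{1-c}(-\xi)=D_c(\xi)$, so work and rest play symmetric roles.

(b) If $\xi$ is supported in an interval of length one, the quadratic term in (7) is $\frac12(\int\xi)^2=0$.

(c) If $c$ is efficient and $D_c(\xi)=0$, then $c+\xi$ is efficient.

(d) If $c$ is efficient, then $V(s)\le V(s')$ for $s$ in the support of $c$ and $s'$ in the support of $1-c$. Otherwise moving a little work from $s$ to $s'$ reduces crowding. Hence there is $\mu$ with $c=1$ where $V<\mu$ and $c=0$ where $V>\mu$. Also $V=\mu$ at every *switch*, meaning a point in both supports.

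Let $c_{w,g}$ be the periodic pattern that works on $(0,w)$ and rests on $(w,w+g)$. Call it *regular* if $w<1$, $g<1$, and $w+g>1$. This holds in particular when $w,g>0$ and $w^2+g^2=1$. Below, $\rightharpoonup$ denotes weak\* convergence.

**Lemma 3** *Let $c_n\rightharpoonup c_{w,g}$, a regular pattern. Let $\varphi_n$ be locally Lipschitz functions, uniformly bounded on bounded sets, with $c_n=1$ where $\varphi_n>0$ and $c_n=0$ where $\varphi_n<0$. Suppose that, locally uniformly,*

$$\varphi_n'(s)=c_n(s-1)-c_n(s+1)+o(1). \tag{8}$$

*Then on any bounded interval, for large $n$, $c_n$ takes only the values $0$ and $1$. It has exactly one switch near each switch of $c_{w,g}$ and no others, and the corresponding switches converge.*

**Proof.** Every subsequence has a further subsequence along which $\varphi_n$ converges locally uniformly. The limit has the form $\varphi=\mu-V$, with $V$ computed from $c_{w,g}$. The sign rule passes to the limit, so $\varphi$ vanishes at the switches.

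On $(0,w)$ we have $\varphi'(s)=\mathbf 1_{\{s<1-g\}}-\mathbf 1_{\{s>w+g-1\}}$. Thus $\varphi$ is concave and positive there. By symmetry it is negative inside the pauses. Hence $c_n=c_{w,g}$ for large $n$ on any compact set that avoids the switches.

If $s$ is a switch, then one of $s\pm1$ is inside a work spell and the other is inside a pause. By (8), $\varphi_n$ is strictly monotone near $s$, so it has exactly one zero there. ■

**Lemma 4 (Rigidity)** *Suppose $c$ is efficient and $\kappa\le V\le2-\kappa$ for some $\kappa>0$. Then $c$ is a translate of $c_{w,g}$ for some $w,g>0$ with $w^2+g^2=1$.*

**Proof.** Let *mode $j$* mean work for odd $j$ and rest for even $j$. Denote by $c_j$ its intensity before any sorting.

*Step 1: Sorting.* Take any pattern that works on $B_1=(p_0,p_1)$ and rests on $(p_1,p_0+1)$, where $p_0\le p_1\le p_0+1$. For $j=2,3,\dots$, rearrange the window $J_j=B_{j-1}+1$ so that all of mode $j$ comes first. Let $p_j$ be the point where mode $j$ then ends, and put $B_j=(p_{j-1},p_j)$ and $b_j=|B_j|$.

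After this step, mode $j$ fills $B_j$ and the other mode fills $(p_j,p_{j-1}+1)$, so the procedure can continue. The windows are consecutive, and

$$b_j\le1\le b_{j-1}+b_j. \tag{9}$$

Let $\Xi_j(s)\ge0$ be the increase, due to step $j$, in the cumulative amount of mode $j$ up to $s$. It vanishes outside $J_j$, is nondecreasing up to $p_j$, and is nonincreasing afterwards. So $N_j=\{\Xi_j>0\}$ is either empty or an open interval containing $p_j$.

At step $j$, mode $j$ is absent from $J_j-1$, and $J_j+1$ is still untouched. By (a), (b), and integration by parts in (7), the step reduces crowding by

$$\Gamma_j=\int\Xi_j(s)\,c_j(s+1)\,ds\ \ge0. \tag{10}$$

*Step 2: A dichotomy.* Suppose that the inequalities in (9) are strict and $\Gamma_j=0$, for all $j\ge2$. We claim that either no window is altered, or the original pattern has mode $i$ on $B_i+2$ for all large $i$.

Suppose $N_j\neq\emptyset$. By (10), mode $j$ is absent from $N_j+1$. This is a neighborhood of $p_j+1$, the point separating $J_{j+1}$ from $J_{j+2}$. By strictness in (9), sorting puts mode $j$ on both sides of that point. Hence $N_{j+1}$ and $N_{j+2}$ are nonempty, and each has $p_j+1$ as an endpoint.

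By induction, $N_i=J_i$ for all $i\ge j+2$. By (10) again, mode $i$ is absent from $J_i+1=B_{i-1}+2$. This proves the claim.

*Step 3: Nearly periodic stretches far to the left.* Let $I=[-2M,-M]$, with $M$ a large even integer. Choose $w,g>0$ with $w^2+g^2=1$ such that $w/(w+g)$ is the mean of $c$ on $I$. This mean lies in $[\kappa/2,1-\kappa/2]$. For any pattern define

$$\mathcal E=(\text{crowding of pairs in }I)-w\cdot(\text{work in }I)+(1-g)\cdot(\text{rest in }I).$$

Consider alternating blocks that satisfy (9). A work block of length $b$ contains crowding $b^2/2$. A pause of length $b$ is straddled by crowding $(1-b)^2/2$. Their respective contributions to $\mathcal E$ are

$$\tfrac12(b-w)^2-\tfrac12w^2\qquad\text{and}\qquad\tfrac12(b-g)^2+\tfrac12w^2. \tag{11}$$

In particular $\mathcal E(c_{w,g})=O(1)$, uniformly in $M$. After a change on a set of bounded measure, $c_{w,g}$ has the same total work in $I$ as $c$. Pairs straddling an end of $I$ contribute $O(1)$. Efficiency therefore gives $\mathcal E(c)\le O(1)$.

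Now overwrite the first unit interval of $I$ with work, and sort until the next window would come within distance one of the right end. The two ends affect $\mathcal E$ by $O(1)$. By (10) and (11),

$$\sum_j\Big[\Gamma_j+\tfrac12(b_j-b_j^*)^2\Big]\le O(1),$$

where $b_j^*$ is $w$ for odd $j$ and $g$ for even $j$. The sum has at least $M-O(1)$ terms. So it has a run of $\lfloor\sqrt M\rfloor$ consecutive terms whose total tends to zero.

Translate the start of this run to the origin. Pass to a subsequence along which $(w,g)$ converges and the translates of $c$ converge weakly. The points $p_j$ converge, the functions $\Xi_j$ converge uniformly, and (10) passes to the limit. Sorting the limit pattern in the limit windows thus gives $b_j=b_j^*$ and $\Gamma_j=0$. By Step 2, this pattern coincides far to the right with a translate of $c_{w,g}$.

A diagonal argument gives $s_n\to-\infty$ with $c(s_n+\cdot)\rightharpoonup c_{w,g}$. Apply Lemma 3 with $\varphi_n=\mu-V(s_n+\cdot)$, using (d). Near $s_n$, the pattern $c$ itself consists of spells whose lengths tend to $w$ and $g$.

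*Step 4: Propagation.* Start sorting $c$ at one of these work spells $B_1$, for large $n$. Let $B_0$ be the preceding pause. Efficiency forces every $\Gamma_j$ to vanish, and by (c) every intermediate pattern is efficient.

We show inductively that $b_{j+1}=b_{j-1}$ for $j\ge1$. Since $b_{j-1},b_j\in(0,1)$, both $p_{j-1}$ and $p_j$ are switches after step $j+1$. The amounts of mode $j$ within distance one of them are $b_j+1-b_{j-1}$ and $b_j+1-b_{j+1}$. These are equal by (d). So the blocks form a regular pattern with lengths $w'=b_1$ and $g'=b_0$, and Step 2 applies.

Suppose its second alternative holds. Stop after a large odd step $i$, and move $p_{i-1}+1$ to the origin. The resulting efficient pattern works on

$$(-1,\,w'-1),\qquad(0,\,1-g'),\qquad(1,\,1+w').$$

It rests between these intervals and immediately to the left of $-1$. Its $V$ is constant near zero, because the modes at $s+1$ and $s-1$ agree there.

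Exchange the rest on $(-\varepsilon,0)$ with the work on $(0,\varepsilon)$, for small $\varepsilon$. By (b) and (c), the new pattern is efficient. The exchange raises $V(-1)$ by $\varepsilon$ and lowers $V(1)$ by $\varepsilon$. But $-1$ and $1$ are switches of both patterns, which contradicts (d).

Hence no window is altered, and $c$ is a translate of $c_{w',g'}$ to the right of $p_0$. As $n\to\infty$, we have $p_0\to-\infty$ and $(w',g')\to(w,g)$. The lemma follows. ■

## 6 Optimal Allocation Plan for Short Lags

**Assumption 2** *The parameters $r,\lambda,\ell,R,\pi_0$ are fixed with $\ell/(\lambda R)<\pi_0<1$, and $\Delta\to0$.*

Assumption 1 then holds for small $\Delta$, and $k$ and $x^*$ have positive limits. Define

$$\bar y=\sqrt{\frac{2\Delta}{rk}},\qquad z(t)=\Big(\frac{y(t)}{\bar y}\Big)^2.$$

Near the cutoff, $\pi(A(t))-\pi_{\min}$ is asymptotic to $\lambda\pi_{\min}(1-\pi_{\min})\,y(t)$. So $z$ is a rescaled squared distance of the belief from the cutoff.

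**Proposition 3** *Suppose Assumption 2 and the flow constraint hold. For each $\varepsilon>0$ there is $\Delta_0>0$ such that, for $\Delta<\Delta_0$, every optimal plan has the following properties up to a null set.*

*(i) $a(t)=1$ whenever $z(t)\ge1+\varepsilon$.*

*(ii) While $\varepsilon\le z(t)\le1-\varepsilon$, the plan alternates between spells of full-time work and complete pauses. At any such date $t$, the current spell and the next are a work spell of length $w\Delta$ and a pause of length $g\Delta$, in some order, where*

$$\Big|w-\sqrt{z(t)\,(2-z(t))}\Big|\le\varepsilon,\qquad\big|g-(1-z(t))\big|\le\varepsilon.$$

*In particular, $w^2+g^2\to1$ uniformly on this range as $\Delta\to0$.*

**Proof.** At date $t$ the agent could switch to working full time until $y=0$ and then stop. This option and Lemma 1 give, with $y=y(t)$,

$$e^{-ry}H(y)-\Delta\,y\,e^{\lambda(y+\Delta)}\le U(t)\le H(y). \tag{12}$$

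Hence $rU(t)/\Delta=z(t)+o(1)$ uniformly when $z(t)$ is bounded.

(i) The integral in (6) is at most $\Delta e^{\lambda(y+\Delta)}$, and $H(y)\ge ky^2/2$. So (6) and (12) give

$$\phi^+(t)/\Delta\ \ge\ e^{-ry}z(t)-(1+ry)e^{\lambda(y+\Delta)}.$$

If $z(t)\ge1+\varepsilon$, the right side is positive when $y$ and $\Delta$ are below a constant depending on $\varepsilon$. For the remaining values $y\le x^*$, it is positive for small $\Delta$ because $z\to\infty$ uniformly. Thus $\phi(t)>0$.

(ii) Take any lags $\Delta_n\to0$, optimal plans $a_n$, and dates $t_n$ with $z(t_n)\to z\in(0,1)$. It suffices to prove the conclusion along a subsequence. Note that $t_n/\Delta_n\to\infty$, and put

$$c_n(s)=a_n(t_n+\Delta_ns),\qquad\varphi_n(s)=e^{-r\Delta_ns}\phi_n(t_n+\Delta_ns)/\Delta_n.$$

For bounded $s$, both $y$ and $Q$ are $O(\sqrt{\Delta_n})$. Therefore (5) becomes (8), and (6) becomes

$$\varphi_n^+(s)+\int_s^{s+1}c_n(s')\,c_n(s'-1)\,ds'=z+o(1), \tag{13}$$

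locally uniformly. This bounds $\varphi_n$ from above. By Proposition 2(ii), $\varphi_n\ge0$ somewhere in every unit interval, so (8) bounds it from below.

If $\varphi_n(s)>z/2$, then (8) forces work for a further time $z/2-o(1)$. Otherwise the integral in (13) is at least $z/2-o(1)$. In either case,

$$\int_s^{s+1}c_n\ \ge\ z/2-o(1). \tag{14}$$

This argument is valid for every $z\in(0,2]$. The inequality $pq\ge p+q-1$ on $[0,1]^2$, applied in (13), also gives $\int_{s-1}^{s+1}c_n\le1+z+o(1)$. Pass to a subsequence with $c_n\rightharpoonup c$. Then $z\le V\le1+z$.

We claim that $c$ is efficient. Let $\xi$ be a rearrangement supported in $[-K,K]$. On this interval, replace $c_n$ by $c+\xi$, mixed with the constant $0$ or $1$ so as to preserve total work. The mixing weight tends to zero.

This replacement changes $y$ by $O(\Delta_n)$, and only during a time $O(\Delta_n)$ in which $h(y)=O(\sqrt{\Delta_n})$. So the delay term of $\Lambda(0)$ changes by $e^{-rt_n}O(\Delta_n^{5/2})$. On all affected pairs of dates, the weights in the crowding term are $e^{-rt_n}(1+o(1))$. By weak convergence, that term changes by

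$$e^{-rt_n}\Delta_n^2\,\big(D_c(\xi)+o(1)\big).$$

Optimality of $a_n$ implies $D_c(\xi)\ge0$, as claimed.

By Lemma 4, $c$ is a translate of $c_{w,g}$ with $w^2+g^2=1$. By Lemma 3, $c_n$ consists locally of alternating spells whose lengths converge to $w$ and $g$. Finally, evaluate (13) at the start of a work spell. There $\varphi_n=0$ and the integral tends to $1-g$. Hence $g=1-z$ and $w=\sqrt{z(2-z)}$. ■

The result combines two conditions. First, a cycle creates crowding $w^2/2+(1-g)^2/2$. For a given share of time at work, crowding per unit of time is smallest when $w^2+g^2=1$. Second, extending a pause postpones all future gains, which costs $rU\approx z\Delta$ per unit of time. It also lets more results arrive before work resumes, which saves $(1-g)\Delta$. Equating the two gives $g=1-z$.

The proposition does not describe individual spells when $z$ is within $\varepsilon$ of $0$ or $1$. These ranges do not affect the leading terms in the two corollaries below. For $z\in(0,1)$, define $\theta\in(0,\pi/2)$ by $z=1-\cos\theta$, so that the limiting lengths are $w=\sin\theta$ and $g=\cos\theta$.

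**Corollary 1** *Under the assumptions of Proposition 3, fix $0<\theta_2<\theta_1<\pi/2$. The number of cycles in which the angle falls from $\theta_1$ to $\theta_2$ is*

$$\frac{1+o(1)}{\sqrt{rk\Delta}}\,\ln\frac{\tan(\theta_1/4)}{\tan(\theta_2/4)}.$$

**Proof.** We have $y=\sqrt2\,\bar y\sin(\theta/2)$, and each cycle lowers $y$ by $(1+o(1))\Delta\sin\theta$. So the number of cycles is asymptotic to

$$\int\frac{dy}{\Delta\sin\theta}=\frac1{\sqrt{rk\Delta}}\int_{\theta_2}^{\theta_1}\frac{d\theta}{2\sin(\theta/2)}.\qquad■$$

Our last result measures what is lost by a *stopping rule*, that is, a plan that works full time until some date and then quits.

**Corollary 2** *Under the assumptions of Proposition 3, the optimal premium exceeds that of the best stopping rule by*

$$(1+o(1))\,\frac{4-2\sqrt2}{3}\,\ell f(x^*)\,e^{-rx^*}\sqrt{\frac{2}{rk}}\;\Delta^{3/2}.$$

**Proof.** Under full-time work, $Q$ is negative for $y\le0$ and positive for $y\ge C\Delta$, for some constant $C$. In between it is $O(\Delta)$. So the best stopping rule is within $O(\Delta^2)$ of the rule that stops at $y=0$.

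That rule agrees with the optimal plan until $z=2$, which occurs at date $x^*-o(1)$. We compare their losses (2) from then on. Fix a small $\varepsilon>0$. By (14), the optimal plan reaches $z=\varepsilon$ in a further time $O(\sqrt\Delta)$, so discounting is negligible until then.

Full-time work loses $(z+1+o(1))\Delta$ per unit of work. On $\varepsilon\le z\le1-\varepsilon$, a cycle of the optimal plan performs work $w\Delta$. Its loss is, to leading order,

$$\Delta^2\Big[z(w+g)+\tfrac12w^2+\tfrac12(1-g)^2\Big]=\Delta^2\,w(z+w).$$

The saving is thus $(1-w+o(1))\Delta$ per unit of work.

For both plans, the range $|z-1|\le\varepsilon$ contributes $O(\varepsilon\Delta\bar y)$, using (14). The range $z\le\varepsilon$ contributes $O(\sqrt\varepsilon\,\Delta\bar y)$, using (12). Substitute $y=\eta\bar y$, and let first $\Delta$ and then $\varepsilon$ tend to zero. The total saving is asymptotic to

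$$\Delta\bar y\int_0^1\Big(1-\eta\sqrt{2-\eta^2}\Big)d\eta=\frac{4-2\sqrt2}{3}\,\Delta\bar y.$$

Discounting to date zero and applying Lemma 1 gives the result. ■

An agent restricted to stopping rules reacts to a short lag only within a distance of order $\Delta$ from the cutoff. An agent who can pause begins to react at the much larger distance $\bar y$, of order $\sqrt\Delta$, and never finishes.
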